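\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,algorithm,algorithmic,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\begin{document}
\title{A Square Root Law for the Number of Passes in Compressed Sensing with Column Access}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Active set methods for compressed sensing alternate between a small problem on a few columns
and a pass, that is, a product with the whole sensing matrix or its transpose. We determine how
many passes are needed to recover a $T$-sparse vector in $\R^p$ from noise-free data in exact
arithmetic, when $M$ columns may also be read and $2T^2\le M\le p^{0.9}/T$. For large $T$, and
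for matrices obeying the restricted isometry bound of Fan, Jiao and Lu (columns need not have
norm exactly one), the worst-case number for randomized algorithms has order
$\min\{\sqrt{T\log p/\log T},\,T\}$. This is $\sqrt T$ when $p$ is polynomial in $T$. The lower
bound holds for every adaptive algorithm on a Gaussian matrix. The matching algorithm uses
exhaustive search on a sketch. A polynomial time version makes $O(\sqrt{T\log p})$ passes with
high probability and needs only a constant restricted isometry bound. Deterministic algorithms
whose passes are products with the transpose need $T$ passes.
\end{abstract}

\section{Introduction}
\IEEEPARstart{I}{n} compressed sensing, a vector $x^\dag\in\R^p$ with at most $T$ nonzero
entries is to be computed from
\begin{equation}\label{eq:model}
y=\Psi x^\dag,\qquad \Psi\in\R^{n\times p},\quad n\le p .
\end{equation}
Fan, Jiao and Lu \cite{FJL} do this with a primal dual active set algorithm with continuation
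(PDASC). Each of its Newton steps solves a linear system on the active columns and then updates
the dual variable $d=\Psi^t(y-\Psi x)$. Only this update touches the whole matrix, and it
dominates the cost for very sparse signals. We call a product with $\Psi$ or $\Psi^t$ a
\emph{pass}.

Two convergence results are proved in \cite{FJL}. Near a solution of the $\ell_1$-regularized
problem, one Newton step is enough under a rank condition. From the zero vector, the algorithm
finds the support of $x^\dag$ if the restricted isometry property (RIP) holds with
$\delta_{T+1}\le1/(4\sqrt T+1)$. The proof of the second result gives $O(T\log 2D)$ passes, where
$D$ is the dynamic range of $x^\dag$. This leaves a wide gap between the local and the global
count. One may ask how much of it can be closed by a better continuation rule, a better inner
solver, or a different algorithm altogether.

Several methods give upper bounds. Active set continuation has been extended to the $\ell_0$
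penalty \cite{JJL} and to noisy regression \cite{SNAP}, and the proximal gradient homotopy method
converges geometrically \cite{XZ}. Along a geometric continuation path the number of passes
grows with $D$. Counts that do not depend on $D$ are known for orthogonal matching pursuit (OMP)
\cite{DW}, CoSaMP \cite{NT} and hard thresholding pursuit \cite{Fou,BFH}, and they are linear in
$T$. The search over the columns has also been accelerated by working sets \cite{JG}, hashing
\cite{JTD}, random projections \cite{VNP} and approximate dictionaries \cite{DG}. We know of no
earlier guarantee with $o(T)$ passes for all $T$-sparse signals.

Lower bounds on the number of matrix-vector products are known for eigenvalue problems and linear
systems \cite{NY,SER,BHSW,DEM}, and \cite{CMW} bounds the error of a class of first order methods
after a fixed number of iterations. These results do not let the algorithm solve subproblems on
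chosen columns for free, so they do not cover active set methods. The lower bounds in
\cite{DIPW,PW} count measurements of the signal, which is a different resource.

In this article an algorithm may read $M$ columns of its choice, compute anything from what it
has seen, and pay only for passes. Our main result (Theorem~\ref{thm:main}) is that, for large
$T$ and $2T^2\le M\le p^{0.9}/T$, the optimal number of passes under the RIP bound of \cite{FJL}
has order
\begin{equation}\label{eq:law}
\Lambda=\min\Big\{1+\frac{\log D}{\log T},\ \sqrt{\frac{T\log p}{\log T}},\ T\Big\},
\end{equation}
up to one additional pass. Here randomization and exhaustive search are allowed, and the columns
need not have norm exactly one. The point of \eqref{eq:law} is its middle term: for $p$
polynomial in $T$, the cost stops growing with the dynamic range at order $\sqrt T$, well below
the linear counts above. We also show that a polynomial time algorithm comes within a factor
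$O(\sqrt{\log T})$ of this term, and that deterministic algorithms which use passes only to
multiply by $\Psi^t$ need $T$ of them in the worst case.

Section II describes the model, the algorithm and its complexity. Section III gives the hard
examples and compares the bounds. All longer proofs are deferred to the appendices.

\section{Sketched Active Set Algorithm}
\subsection{Notations}
We write $\|\cdot\|$ for the Euclidean and spectral norms, $e_i$ for the coordinate vectors, and
$P_V$, $P_V^\perp$ for the orthogonal projections onto a subspace $V$ and its complement. The
subscript $A$ restricts a vector or the columns of a matrix to the set $A$. Restricted vectors
are extended by zero when needed, and ties are broken by index. The support of $x^\dag$ is
$A^\dag$, and its dynamic range is $\max_{A^\dag}|x_i^\dag|/\min_{A^\dag}|x_i^\dag|$. The letters
$c,C,T_0$ denote positive absolute constants, which we do not optimize. We assume $T\ge T_0$ and
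$p\ge3T$ throughout.

The RIP constant $\delta_s$ is the least $\delta$ with
$|\|\Psi v\|^2-\|v\|^2|\le\delta\|v\|^2$ for all $s$-sparse $v$.

An algorithm receives $y$, $n$, $p$ and $T$. A \emph{pass} returns $\Psi v$ or $\Psi^tu$ for a
vector of its choice, and a \emph{read} returns a column of its choice. A
\emph{$(k,M)$-algorithm} makes at most $k$ passes and $M$ reads, in any adaptive order. It may be
randomized, its arithmetic is exact, and its rules need only be Borel measurable.

\smallskip
\noindent\textbf{Assumption 1:} $\delta_{T+1}\le1/(4\sqrt T+1)$.

\noindent\textbf{Assumption 2:} $2T^2\le M\le p^{0.9}/T$.
\smallskip

Assumption 1 is the RIP hypothesis of \cite{FJL}. That paper also scales the columns to unit
length, whereas we only have $|\|\Psi_i\|^2-1|\le\delta_1$. Since
$\delta_{ab}\le a\delta_{2b}$ for positive integers $a,b$ \cite[Cor.~3.4]{NT}, Assumption 1 gives
\begin{equation}\label{eq:3T}
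\delta_{3T}\le6\delta_{T+1}\le2/\sqrt T\le0.01 .
\end{equation}
Assumption 2 is needed only for lower bounds. Some limit on $M$ is unavoidable, because an
algorithm that reads every column needs no pass.

\subsection{Motivation and inner iteration}
The algorithm keeps a working set $W$ of columns that have been read. On $W$ it runs hard
thresholding pursuit \cite{Fou}, an active set iteration driven by $x+d$, until the residual
stops halving. This costs no pass.

\begin{algorithm}[H]
\caption{Active set iteration on $W$}\label{alg:fit}
\begin{algorithmic}[1]
\STATE Set $x^0=0$ and $r^0=y$.
\FOR{$j=0,1,2,\dots$}
\STATE Let $A$ index the $T$ largest $|x_i^j+\Psi_i^tr^j|$, $i\in W$ (take $A=W$ if $|W|\le T$).
\STATE Let $x^{j+1}$ minimize $\|y-\Psi x\|$ subject to $\supp x\subseteq A$, and set $r^{j+1}=y-\Psi x^{j+1}$.
\STATE If $r^{j+1}=0$ or $\|r^{j+1}\|>\|r^j\|/2$, return $(x^{j+1},r^{j+1})$.
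\ENDFOR
\end{algorithmic}
\end{algorithm}

After this iteration, a pass locates almost all of the energy of $x^\dag$ outside $W$. Suppose
that it would find at most $w$ new indices of $A^\dag$. Then the residual is nearly a
combination of $w$ columns, and these columns can be recognized from a random sketch of $\Psi$
with about $w\log p$ rows. One sketch serves for the whole run, and each of its rows costs one
pass. Every other pass finds more than $w$ indices. The total is about $w\log p+T/w$, which
explains the square root.

\subsection{Sketching technique}
Let $S\in\R^{m\times n}$ have independent $N(0,1/m)$ entries. For a residual $r$, put
$\lambda=\|r\|/(2\sqrt w)$. We propose a set $Z$ of columns by one of two rules. The first uses
projected correlations, as in \cite{VNP}.
\begin{itemize}
\item[(S1)] $Z$ indexes the $T$ largest values of $|(S\Psi_i)^tSr|$.
\item[(S2)] Find a $w$-sparse $z$ minimizing $\|Sr-S\Psi z\|$, and read the columns in
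$\supp z$. Set $Z=\supp z$ if $\|r-\Psi z\|\le\lambda/2$, and $Z=\emptyset$ otherwise.
\end{itemize}

\begin{algorithm}[H]
\caption{Sketched active set algorithm}\label{alg:main}
\begin{algorithmic}[1]
\STATE Draw $S$, compute $S\Psi$ with $m$ passes, and set $W=\emptyset$.
\LOOP
\STATE Get $(x,r)$ from Algorithm \ref{alg:fit}. If $r=0$, return $x$.
\STATE Get $Z$ from (S1) or (S2), read its columns, and set $H=\{i\in Z\setminus W:|\Psi_i^tr|\ge\lambda\}$.
\IF{$\|\Psi_H^tr\|<\|r\|/2$}
\STATE Make the pass $d=\Psi^tr$. Let $H$ index the $T$ largest $|d_i|$, $i\notin W$, and read these columns.
\ENDIF
\STATE Replace $W$ by $W\cup H$.
\ENDLOOP
\end{algorithmic}
\end{algorithm}

\subsection{Complexity analysis}
\begin{theorem}\label{thm:upper}
Let $\delta_{3T}\le0.01$. For every $S$, Algorithm \ref{alg:main} returns $x^\dag$ after reading
at most $2T^2$ columns. The number of passes is bounded as follows.
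\begin{enumerate}
\item[(a)] Use (S1) with $w=\lfloor\sqrt{T/\log p}\rfloor\ge1$ and $m=\lceil2600\,w\log p\rceil$.
With probability at least $1-1/p$ there are at most $C\sqrt{T\log p}$ passes. The number of
arithmetic operations is polynomial in $n$ and $p$, uniformly in $x^\dag$.
\item[(b)] Let Assumption 1 hold, and use (S2) with $w=\lfloor\sqrt{T\log T/\log p}\rfloor\ge1$
and $m=\lceil100\,T/w\rceil$. With probability at least $1-1/p$ there are at most
$C\sqrt{T\log p/\log T}$ passes.
\item[(c)] Use no sketch, that is, $m=0$ and $Z=\emptyset$. There are at most $T$ passes. Under
Assumption 1 there are at most $C(1+\log D/\log T)$, where $D$ is the dynamic range.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix \ref{app:upper}.
\end{IEEEproof}

\begin{remark}
If $w=0$ in (a) or (b), then the square root in that bound exceeds $T$, and (c) applies instead.
Rule (S2) searches over all supports of size $w$. Its purpose is to show that the lower bound
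below is sharp.
\end{remark}

\section{Hard Examples}
\subsection{A Gaussian example for all algorithms}
Let $\Psi$ have independent $N(0,1/n)$ entries, and let $R=n/(T\log p)\ge1$. For a budget of
$k\le T/8$ passes, define
\begin{equation}\label{eq:par}
w=\Big\lfloor\frac T{8k}\Big\rfloor,\qquad \gamma^2=\frac{10^{-5}}{kR},\qquad
a_i=\gamma^{(i-1)/w}\quad(1\le i\le T),\qquad \varepsilon=a_T^2\,p^{-7}.
\end{equation}
Let $\omega=(\omega_1,\dots,\omega_T)$ be a uniformly random list of distinct indices in
$\{1,\dots,p\}$. Let $\xi$ be a standard Gaussian vector in $\R^T$ conditioned on $\|\xi\|\le T$.
Take $\Psi$, $\omega$ and $\xi$ independent, and set
\begin{equation}\label{eq:signal}
x^\dag=\sum_{i=1}^T(a_i+\varepsilon\xi_i)\,e_{\omega_i}.
\end{equation}

\begin{theorem}\label{thm:lower}
Let Assumption 2 hold and $T\log p\le n\le p$. Let $k$ be an integer with
\begin{equation}\label{eq:k}
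1\le k\le cT,\qquad k^2\log(2kR)\le cT\log p .
\end{equation}
The signal \eqref{eq:signal} has dynamic range at most $(2kR)^{140k}$. If a $(k,M)$-algorithm
outputs at most $T$ indices, then the probability that they include at least half of $A^\dag$ is
at most $e^{-cT}$.
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix \ref{app:lower}.
\end{IEEEproof}

The proof separates two things that a pass can reveal. It exposes the entries that dominate the
current residual, and there are only $O(w)$ of these. It also gives an exact linear equation
$\ip{\Psi^tu}{x^\dag}=\ip uy$. This equation involves all scales of the signal and can be reused
later, as Algorithm \ref{alg:main} does. The $k$ equations carry information of order
$k\log(1/\varepsilon)$. Condition \eqref{eq:k} keeps this below the entropy of the support, which
has order $T\log p$.

\subsection{An example for deterministic active set methods}
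PDASC, OMP and CoSaMP are deterministic, and they apply $\Psi$ only to vectors supported on
columns that they have selected. The next result shows that no method of this kind attains the
square root.

\begin{theorem}\label{thm:det}
Let Assumption 2 hold and $p^{0.9}\le n\le p$. Consider a deterministic $(T-1,M)$-algorithm whose
passes all have the form $\Psi^tu$. There are an $n\times p$ matrix with unit columns satisfying
Assumption 1 and a $T$-sparse signal for which it does not output the support.
\end{theorem}
\begin{IEEEproof}
This is proved in Appendix \ref{app:det}.
\end{IEEEproof}

By Theorem \ref{thm:upper}(c), the optimal number of passes for this class is exactly $T$.

\subsection{Comparison of the bounds}
For $1\le D\le\infty$, let $k^*(D)$ be the least $k$ for which some $(k,M)$-algorithm has the
following property. For every $n\le p$, every $n\times p$ matrix satisfying Assumption 1, and
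every $T$-sparse signal of dynamic range at most $D$, it returns the signal with probability at
least $1/2$.

\begin{theorem}\label{thm:main}
Under Assumption 2, $c\Lambda\le1+k^*(D)\le C\Lambda$, with $\Lambda$ as in \eqref{eq:law}.
\end{theorem}
\begin{IEEEproof}
The upper bound follows from Theorem \ref{thm:upper}(b) and (c), where a run that exceeds its
budget is stopped. For the lower bound take $n=\lceil CT^2\log p\rceil$. This is at most $p$,
because $T^3\le p$. The Gaussian matrix satisfies Assumption 1 with probability at least $0.9$,
since $Cs\delta^{-2}\log p$ Gaussian or random sign rows give $\delta_s\le\delta$ with that
probability \cite{BDDW}. Also $\log(2kR)\le3\log T$ for $k\le T$. Hence, if $c'$ is a small
absolute constant, every integer $1\le k\le c'\Lambda$ satisfies \eqref{eq:k} and
$(2kR)^{140k}\le D$. If $k^*(D)\le k$, some $(k,M)$-algorithm recovers \eqref{eq:signal} with
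probability at least $0.45$. This contradicts Theorem \ref{thm:lower}.
\end{IEEEproof}

\begin{table}[h]
\caption{Worst-case number of passes. The lower bounds allow any dynamic range.}\label{tab}
\centering
\begin{tabular}{lll}
\hline
method & assumptions & passes\\
\hline
PDASC \cite{FJL} & 1 & $O(T\log2D)$\\
OMP \cite{DW} & 1 & $T$\\
CoSaMP \cite{NT} & $\delta_{4T}\le0.1$ & $6(T+1)$\\
Algorithm \ref{alg:main} with (S1) & $\delta_{3T}\le0.01$ & $O(\sqrt{T\log p})$\\
Algorithm \ref{alg:main} with (S2) & 1 & $O(\sqrt{T\log p/\log T})$\\
\hline
any algorithm & 1, 2 & $\Omega(\min\{\sqrt{T\log p/\log T},T\})$\\
deterministic, passes $\Psi^tu$ only & 1, 2 & at least $T$\\
\hline
\end{tabular}
\end{table}

Table \ref{tab} collects the counts. The square root does not depend on the strength of
Assumption 1. For a Gaussian matrix with only $n=\lceil CT\log p\rceil$ rows, Theorem
\ref{thm:lower} gives the same lower bound, and Theorem \ref{thm:upper} matches it up to a factor
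$O(\sqrt{\log T})$.

\section{Conclusion}
Under Assumptions 1 and 2, and for $p$ polynomial in $T$, the pass count of PDASC can be reduced
to order $\sqrt T$ for all signals, and no algorithm does better. This is a statement about
passes in exact arithmetic. It is not a lower bound on floating point operations, and the value
$\sqrt T$ is reached only when $\log D$ has order at least $\sqrt T\log T$. Three questions remain
open. The first is whether a polynomial time algorithm can save the last factor $\sqrt{\log T}$.
The second is whether Theorem \ref{thm:lower} holds when the Gaussian columns are normalized
exactly. The third is the complexity when $p$ is too small for Assumption 2.

\appendices
\section{Proof of Theorem \ref{thm:upper}}\label{app:upper}
Write $\delta=\delta_{3T}$. For a $T$-sparse $x$ put $h=x^\dag-x$, $r=\Psi h$ and $d=\Psi^tr$.
The RIP gives $|\|r\|^2-\|h\|^2|\le\delta\|h\|^2$ and
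\begin{equation}\label{eq:rip}
\|(d-h)_X\|\le\delta\|h\|\qquad\text{whenever }|X\setminus A^\dag|\le T .
\end{equation}
We use the following selection estimate from the analysis in \cite{Fou}. If $A$ indexes the $T$
largest $|x_i+d_i|$ within any set $X$, then
\begin{equation}\label{eq:sel}
\|x^\dag_{X\setminus A}\|\le\sqrt2\,\delta\|h\| .
\end{equation}
Indeed, let $B=(A^\dag\cap X)\setminus A$ and $B'=A\setminus A^\dag$. If $B\neq\emptyset$, then
$|A|=T$ and $|B'|\ge|B|$, so $\|(x+d)_B\|\le\|(x+d)_{B'}\|$. As $x+d=x^\dag+(d-h)$, we get
$\|x_B^\dag\|\le\|(d-h)_B\|+\|(d-h)_{B'}\|\le\sqrt2\delta\|h\|$.

\begin{lemma}\label{lem:round}
Let Algorithm \ref{alg:fit} return $(x,r)$ with $r\ne0$. Let $H'$ be the set that line 6 of
Algorithm \ref{alg:main} would choose, let $K=H'\cap A^\dag$, and let
$H^*=\{i\notin W:|d_i|\ge\lambda\}$. Then $x^\dag_{W^c}\ne0$ and
\[
\|x^\dag_{(W\cup H')^c}\|\le1.5\,\delta\|x^\dag_{W^c}\|,\qquad \|h_{K^c}\|\le6\delta\|h\| .
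\]
If $|K|\le w$, then $\|d_{H^*}\|\ge\|r\|/2$.
\end{lemma}
\begin{IEEEproof}
Let $A$ be the last active set and $h^-$ the error of the preceding iterate. The stopping rule
gives $\|h^-\|\le2.03\|h\|$. Since $d_A=0$, \eqref{eq:rip} gives $\|h_A\|\le\delta\|h\|$. By
\eqref{eq:sel} with $X=W$, we have $\|h_{W\setminus A}\|\le\sqrt2\delta\|h^-\|$. Therefore
$\|h_W\|\le4\delta\|h\|$ and $\|x^\dag_{W^c}\|=\|h_{W^c}\|\ge0.99\|h\|>0$. By \eqref{eq:sel} with
$X=W^c$, we have $\|x^\dag_{(W\cup H')^c}\|\le\sqrt2\delta\|h\|$. Both displayed bounds follow.

Finally, $\|d_K\|\ge(1-7\delta)\|h\|\ge0.92\|r\|$. If $|K|\le w$, then
$\|d_{K\setminus H^*}\|\le\sqrt w\lambda=\|r\|/2$, and so
$\|d_{H^*}\|^2\ge(0.92^2-0.25)\|r\|^2$.
\end{IEEEproof}

\emph{Termination and part (c).} Call an iteration of the outer loop with $r\neq0$ a round. By
Lemma \ref{lem:round}, a round with a pass adds an index of $A^\dag$ to $W$. So does a round
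without a pass, because $H\cap A^\dag=\emptyset$ would give $h_H=0$ and
$\|d_H\|\le\delta\|h\|<\|r\|/2$. Hence there are at most $T$ rounds, each reading at most $2T$
columns. At the end $r=0$, so $x=x^\dag$ by the RIP. Under Assumption 1, \eqref{eq:3T} shows that
each pass multiplies $\|x^\dag_{W^c}\|$ by at most $3/\sqrt T$. This norm starts at no more than
$\sqrt T\max_i|x_i^\dag|$ and, while nonzero, is at least $\min_{A^\dag}|x_i^\dag|$. This proves (c).

\emph{Part (a).} Consider the ideal run in which line 4 always produces $H^*$. It does not depend
on $S$. By Lemma \ref{lem:round}, each of its passes has $|K|>w$, so line 6 is executed at most
$T/w$ times.

For unit vectors $u,v$ and $0<s<1$, polarization and the $\chi^2$ tail bound give
$\Prob(|\ip{Su}{Sv}-\ip uv|>s)\le4e^{-ms^2/8}$. Take $s=1/(9\sqrt w)$. With probability at least
$1-4Tp\cdot p^{-4}\ge1-1/p$, we have $|(S\Psi_i)^tSr-d_i|\le\lambda/4$ for all $i$ and all
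residuals of the ideal run. On this event,
\[
|d_i|\ge\lambda\ \Longrightarrow\ |(S\Psi_i)^tSr|\ge3\lambda/4\ \Longrightarrow\ |d_i|\ge\lambda/2 .
\]
Since $\|d_X\|^2\le(1+\delta)\|r\|^2$ for $|X|\le T$, at most $17w<T$ indices satisfy the last
inequality. Thus $H^*\subseteq Z$, and by induction the actual run is the ideal one. It makes at
most $m+T/w\le C\sqrt{T\log p}$ passes.

It remains to bound the length of Algorithm \ref{alg:fit}. After each least squares step,
$\|h_A\|\le\delta\|h\|$, so $\|r\|$ is within a factor $2$ of $\|x^\dag_{A^c}\|$. The latter is
zero or lies in $[a,\sqrt Ta]$, where $a$ is one of the at most $T$ nonzero values $|x_i^\dag|$.
The residual halves at every step except the last, so there are $O(T\log T)$ steps.

\emph{Part (b).} Here $w\le\sqrt T$, so $\lambda\ge T^{-1/4}\|r\|/2$. Suppose that (S2) gives
$\|r-\Psi z\|\le\lambda/2$. Then $\|z\|\le1.3\|r\|$, and for $i\notin\supp z$ and large $T$,
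\[
|d_i|\le|\Psi_i^t(r-\Psi z)|+\delta\|z\|\le0.51\lambda+2.6\,T^{-1/2}\|r\|<\lambda .
\]
So line 4 produces $H^*$. Whatever $S$ is, each round therefore adds either $H^*$ or $H'$. The
current residual is determined by the number of completed rounds and by which of them made a
pass. Let $k_0=\lfloor T/w\rfloor$. The residuals reachable with at most $k_0$ executions of
line 6 lie in a set of size at most $(T+1)^{k_0+1}$ that does not depend on $S$.

Consider the subspaces spanned by one such residual and $w$ columns of $\Psi$. Since
$w\log p\le(T/w)\log T$, there are at most $T^{4T/w}$ of them. Each has dimension at most $m/10$.
Put $\kappa=T^{1/10}$. We claim that on a fixed one,
\begin{equation}\label{eq:embed}
\kappa^{-1}\|v\|\le\|Sv\|\le\kappa\|v\|\quad\text{for all }v
\end{equation}
fails with probability at most $T^{-m/20}$. The upper bound fails with probability at most
$e^{-m(\kappa-2)^2/2}$, because the norm of an $a\times b$ standard Gaussian matrix exceeds
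$\sqrt a+\sqrt b+s$ with probability at most $e^{-s^2/2}$ \cite{DS}. If only the lower bound
fails, then $\|Sv\|<2/\kappa$ at some point of a fixed $\kappa^{-2}$-net of the unit sphere. The
net has at most $(3\kappa^2)^{m/10}$ points, and the $\chi^2$ lower tail bounds the probability
at each point by $(4/\kappa)^m$. For large $T$ the total is at most $\kappa^{-m/2}$, as claimed.

Hence \eqref{eq:embed} holds on all these subspaces with probability at least
$1-T^{-T/w}\ge1-1/p$. On this event, take a round preceded by at most $k_0$ executions of line 6,
and suppose that $|K|\le w$. The vector $h_K$ competes with $z$ in (S2), so
\[
\|r-\Psi z\|\le\kappa^2\|r-\Psi h_K\|\le7\kappa^2\delta\|r\|\le14\,T^{-0.3}\|r\|\le\lambda/2 .
\]
Line 4 then produces $H^*$, and no pass is made by Lemma \ref{lem:round}. Thus each of the first
$k_0+1$ executions of line 6 would add more than $w$ indices of $A^\dag$. As $(k_0+1)w>T$, there
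are at most $k_0$ executions. The total number of passes is at most
$m+k_0\le C\sqrt{T\log p/\log T}$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:lower}}\label{app:lower}
We show that a successful run would give too short a description of $\omega$. Compression
arguments of this type go back to \cite{GT}. Geometrically spaced magnitudes are used for lower
bounds in \cite{DIPW}, and truncated likelihoods of matrix-vector transcripts in \cite{SER}.

Write $x=x^\dag$, $\bar x=\sum_ia_ie_{\omega_i}$ and $G=\sqrt n\,\Psi$, and rescale the data so
that $y=Gx$. We take $c$ small and $T$ large, and we use $k\le T/8$, $T^3\le p$ and
$\log p\le n\le p$ freely. Since $w\ge T/(16k)$, \eqref{eq:par} and \eqref{eq:k} give
\begin{equation}\label{eq:eps}
\log(1/a_T)\le136\,k\log(2kR),\qquad k\log(1/\varepsilon)\le279\,c\,T\log p .
\end{equation}
Also $\|x-\bar x\|\le T\varepsilon\le a_T/10$. So the dynamic range is at most
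$2/a_T\le(2kR)^{140k}$.

\subsection*{Step 1. Normal form}
By conditioning on its randomness, we take the algorithm to be deterministic. We force it to
respect its budgets on every sequence of answers, and we let it read its output columns at the
end. From now on $M$ denotes the enlarged budget, so that
\begin{equation}\label{eq:M}
M\ge T^2+T,\qquad (k+1)(M+1)\le p^{0.9}.
\end{equation}
A read is a product $Ge_i$. Let $V_j\subseteq\R^p$ and $U_j\subseteq\R^n$ be the spans of the
vectors multiplied by $G$ and by $G^t$ in the first $j$ steps. Queries in the current span are
skipped, since their answers are known. Each step then has one of two types.
\begin{itemize}
\item A \emph{right step} adds a unit vector $z_j\perp V_{j-1}$. Its new information is
$b_j=P_{U_j}^\perp Gz_j$.
\item A \emph{left step} adds a unit vector $u_j\perp U_{j-1}$. Its new information is
$b_j=P_{V_j}^\perp G^tu_j$.
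\end{itemize}
There are fewer than $p$ steps, and at most $k$ are left steps. The transcript
$\tau_j=(y,b_1,\dots,b_j)$ determines $GP_{V_j}$, $P_{U_j}G$ and the next query. In particular it
determines $V_{j+1}$. Put
\[
h_j=P_{V_j}^\perp x,\qquad \sigma_j=\|h_j\|,\qquad r_j=P_{U_j}^\perp(y-GP_{V_j}x).
\]

\subsection*{Step 2. A short list that measures progress}
Let $v^*$ be the $(M+1)$-th largest modulus among the entries of $v$, and define
\[
L_j=\{i:\ |v_i|>kv^*\text{ for some }v\in V_j\}.
\]
These sets increase with $j$. The set $L_j$ is determined by $\tau_{j-1}$, and it contains every
$i$ with $e_i\in V_j$.

\begin{lemma}\label{lem:list}
We have $|L_j|\le p^{0.9}$. At most $w$ indices $i\notin L_j$ satisfy $|x_i|>2\sigma_j/\sqrt w$.
\end{lemma}
\begin{IEEEproof}
Let $F$ be the set of columns read in the first $j$ steps. For any $X\subseteq F^c$, the
restriction of $V_j$ to $X$ has dimension at most $k$. Choose a basis of it and a maximal minor
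of largest modulus. By Cramer's rule, the at most $k$ coordinates $X'\subseteq X$ of this minor
satisfy $\max_X|v_i|\le\sum_{X'}|v_i|$ for all $v\in V_j$. Start with $X=F^c$, remove $X'$, and
repeat, $M+1$ times in all. Let $i\notin F$ be an index that is never removed, and let $v\in V_j$
have $v_i\ne0$. Each removed set contains an entry of $v$ of modulus at least $|v_i|/k$, so
$|v_i|\le kv^*$. Thus $i\notin L_j$, and $|L_j|\le M+k(M+1)\le p^{0.9}$.

Now take $v=x-h_j\in V_j$. At least $M+1-T$ of its $M+1$ largest entries lie outside $A^\dag$,
where $v=-h_j$. Hence $v^*\le\sigma_j/T$. For $i\notin L_j$ this gives
$|x_i-(h_j)_i|\le k\sigma_j/T\le\sigma_j/\sqrt w$. If also $|x_i|>2\sigma_j/\sqrt w$, then
$|(h_j)_i|>\sigma_j/\sqrt w$, and this can hold for at most $w$ indices.
\end{IEEEproof}

Let $N\ge0$ be the last step with $|A^\dag\cap L_N|<T/2$. It is a stopping time for the
filtration generated by $(x,\tau_j)$. If the algorithm succeeds, then step $N+1$ exists. For
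$j\le N$, more than $w$ support indices lie outside $L_j$, so Lemma \ref{lem:list} gives
\begin{equation}\label{eq:sigma}
\sigma_j\ge a_T/4\qquad(j\le N).
\end{equation}

\subsection*{Step 3. Approximating $P_{V_j}x$ from few numbers}
We define \emph{key} steps recursively. At a right step $j$, let $Z$ be the matrix whose columns
are the vectors $z_i$ of the earlier key steps. The step is key unless there is a vector $\alpha$
with
\begin{equation}\label{eq:key}
\|\alpha\|\le1/\varepsilon,\qquad \|(z_j-Z\alpha)_{L_j^c}\|_\infty\le k\varepsilon .
\end{equation}

\begin{lemma}\label{lem:key}
Every transcript has at most $3k$ key steps.
\end{lemma}
\begin{IEEEproof}
Let $F$ be the set of all columns read in the transcript, and let a prime denote restriction to
$F^c$. All $z_j'$ lie in one space of dimension at most $k$. On this space put
$\Sigma=\varepsilon^2I+\varepsilon^{-2}Z'(Z')^t$. If $(z_j')^t\Sigma^{-1}z_j'\le1$, then
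$z_j'=Z'\alpha+e$ with $\|\alpha\|\le1/\varepsilon$ and $\|e\|\le\varepsilon$. As $|F|\le M$, the
vector $v=z_j-Z\alpha\in V_j$ has $v^*\le\varepsilon$, and \eqref{eq:key} follows from the
definition of $L_j$.

Each key step therefore multiplies $\det\Sigma$ by
$1+\varepsilon^{-2}(z_j')^t\Sigma^{-1}z_j'>\varepsilon^{-2}$. Since the $z_j$ are orthonormal,
$\varepsilon^2I\preceq\Sigma\preceq(\varepsilon^2+\varepsilon^{-2})I$ at all times. The total
growth of $\det\Sigma$ is thus at most $(1+\varepsilon^{-4})^k\le\varepsilon^{-6k}$.
\end{IEEEproof}

At a key step, let $\hat c_j$ be $\ip{z_j}{\bar x}$ rounded to a multiple of $\varepsilon^2$. At
any other right step, take the $\alpha$ of least norm in \eqref{eq:key} and put
\begin{equation}\label{eq:chat}
\hat c_j=\sum_{i<j\text{ key}}\alpha_i\hat c_i+\ip{(z_j-Z\alpha)_{L_j}}{\bar x_{L_j}} .
\end{equation}
In both cases $|\hat c_j-\ip{z_j}{\bar x}|\le\sqrt{3k}\,\varepsilon+kT\varepsilon\le T^2\varepsilon$.
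Define
\[
\hat x_j=\sum_{i\le j\text{ right}}\hat c_iz_i,\qquad
\hat\sigma_j^2=\sum_{i=1}^Ta_i^2-\|\hat x_j\|^2,\qquad
\hat r_j=P_{U_j}^\perp(y-G\hat x_j).
\]
These quantities are functions of $\omega$ and the transcript alone. We have
$\|\hat x_j-P_{V_j}x\|\le\sqrt pT^2\varepsilon+T\varepsilon\le p^2\varepsilon$, and hence
$|\hat\sigma_j^2-\sigma_j^2|\le p^3\varepsilon$. With \eqref{eq:sigma} this yields
\begin{equation}\label{eq:close}
|\hat\sigma_j^2/\sigma_j^2-1|\le p^{-3},\qquad
\|\hat x_j-P_{V_j}x\|\le p^{-4}\sigma_j\qquad(j\le N).
\end{equation}

We call $1,\dots,T$ \emph{labels}, and $\omega_i$ the position of label $i$. At a left step
$j\le N$, let $i_j$ be the number of labels with $a_i>3\hat\sigma_j/\sqrt w$, and set
$\bar x^{(j)}=\sum_{i\le\min(i_j+w,T)}a_ie_{\omega_i}$. Since $a_{i+w}=\gamma a_i$,
\begin{equation}\label{eq:tail}
\|\bar x-\bar x^{(j)}\|^2\le\frac{9\gamma^2\hat\sigma_j^2}{1-\gamma^2}\le12\gamma^2\hat\sigma_j^2 .
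\end{equation}
Call label $i$ \emph{early} if $i\le i_j+w$ and $\omega_i\notin L_j$ at some left step $j\le N$.
For $i\le i_j$ we have $|x_{\omega_i}|\ge0.9a_i>2\sigma_j/\sqrt w$. By Lemma \ref{lem:list}, each
left step makes at most $2w$ labels early. Therefore
\begin{equation}\label{eq:early}
\text{at most }2wk\le T/4\text{ labels are early.}
\end{equation}

\subsection*{Step 4. The law of the transcript}
Each query is a function of the past. Hence, given $x$ and $\tau_j$, the matrix $G$ is a standard
Gaussian matrix conditioned on its action on $V_j+\R x$ and on the action of $G^t$ on $U_j$. Its
block between the two orthogonal complements is still standard Gaussian. (This is the usual
conditioning argument for adaptive queries \cite{BM,SER}.) Note that $r_j=P_{U_j}^\perp Gh_j$.
When $\sigma_j>0$, it follows that, given $x$ and $\tau_{j-1}$,
\begin{align}
\text{right step:}\quad&\frac{r_j}{\sigma_j}=\beta\frac{r_{j-1}}{\sigma_{j-1}}+\sqrt{1-\beta^2}\,g_j,
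&&\beta=\frac{\sigma_j}{\sigma_{j-1}},\label{eq:right}\\
\text{left step:}\quad&b_j=t_j\frac{h_j}{\sigma_j}+g_j,
&&t_j=\frac{\ip{u_j}{r_{j-1}}}{\sigma_j}.\label{eq:left}
\end{align}
Here $g_j$ is standard Gaussian on $U_j^\perp$ in \eqref{eq:right}, and on $(V_j+\R x)^\perp$ in
\eqref{eq:left}.

Let $\mu_j$ be the reference measure on transcripts of length $j$ under which $y$ has Lebesgue
measure and each $b_i$, given the past, is standard Gaussian on $U_i^\perp$ (right step) or
$V_i^\perp$ (left step). Let $f_j$ be the density of $N(0,\sigma_j^2I)$ on $U_j^\perp$ at the
point $r_j$. Let $\varphi_\sigma$ be the density of $N(0,\sigma^2)$ on $\R$.

Let $B_j$ be the matrix with rows $((G^tu_i)_{\omega_1},\dots,(G^tu_i)_{\omega_T})$, one for each
left step $i\le j$. Fix $\omega$ and $\tau_j$ such that $B_j$ has full row rank. The equations
$\ip{G^tu_i}{x}=\ip{u_i}y$ for these steps define an affine space $\Xi_j$ of vectors $\xi$. Let
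$\pi$ be the density of $\xi$. Let $\nu_j$ be the measure on $\Xi_j$ whose density with respect
to Lebesgue measure on $\Xi_j$ is $\pi(\xi)\det(\varepsilon^2B_jB_j^t)^{-1/2}$. An empty
determinant equals $1$.

\begin{lemma}\label{lem:law}
Given $\omega$, on the set where $\sigma_j>0$ and $B_j$ has full row rank, the law of
$(\xi,\tau_j)$ is $f_j\,\nu_j(d\xi)\,\mu_j(d\tau_j)$. If $\det(B_jB_j^t)\ge1$, the total mass of
$\nu_j$ is at most $2\varepsilon^{-k}$.
\end{lemma}
\begin{IEEEproof}
The two conditions at step $j$ imply those at step $j-1$, so we may use induction. For $j=0$ the
formula says that $y\sim N(0,\|x\|^2I)$ given $x$.

At a right step, $r_{j-1}=\ip{z_j}xb_j+r_j$. Before conditioning on $r_{j-1}$, the vectors $b_j$
and $r_j$ are independent Gaussians on $U_j^\perp$ with covariances $I$ and $\sigma_j^2I$. By
Bayes' rule, the conditional density of $b_j$ relative to the standard Gaussian is $f_j/f_{j-1}$.
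Also $\nu_j=\nu_{j-1}$.

At a left step, fix $\tau_{j-1}$ and define on $\Xi_{j-1}\times V_j^\perp$ the smooth function
\[
\Phi(\xi,b)=\ip b{h_j}-\ip{u_j}{r_{j-1}}=\ip{b+P_{V_j}G^tu_j}{x}-\ip{u_j}y .
\]
Let $\phi$ be the standard Gaussian density on $V_j^\perp$. By \eqref{eq:left}, given $\xi$, the
vector $b_j$ has density
$\phi(b)/\big(\|\nabla_b\Phi\|\,\varphi_{\sigma_j}(\ip{u_j}{r_{j-1}})\big)$ on the hyperplane
$\Phi(\xi,\cdot)=0$. Moreover $f_{j-1}=\varphi_{\sigma_j}(\ip{u_j}{r_{j-1}})f_j$. Let $\psi\ge0$
be measurable and vanish wherever a partial gradient of $\Phi$ vanishes. The coarea formula gives
\[
\int_{\Xi_{j-1}}\int_{\Phi(\xi,\cdot)=0}\frac{\psi}{\|\nabla_b\Phi\|}\,db\,d\xi
=\int_{V_j^\perp}\int_{\Phi(\cdot,b)=0}\frac{\psi}{\|\nabla_\xi\Phi\|}\,d\xi\,db ,
\]
since both sides equal the surface integral of $\psi/\|\nabla\Phi\|$ over $\{\Phi=0\}$. The set
$\Phi(\cdot,b)=0$ is $\Xi_j$. The norm $\|\nabla_\xi\Phi\|$ is $\varepsilon$ times the distance
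from the new row of $B_j$ to the span of the old rows, and this is the factor by which
$\det(\varepsilon^2B_jB_j^t)^{1/2}$ changes. The induction is complete.

Finally, $\pi$ is at most twice the standard Gaussian density, whose integral over any affine
subspace is at most $1$. This gives the bound on the mass.
\end{IEEEproof}

\subsection*{Step 5. A comparison density}
Let $\hat f_j$ be the density of $N(0,\hat\sigma_j^2I)$ on $U_j^\perp$ at $\hat r_j$. At a left
step put
\[
\hat t_j=\frac{\ip{u_j}{\hat r_{j-1}}}{\hat\sigma_j},\qquad
\theta_j=\frac{\hat t_j}{\hat\sigma_j}P_{V_j}^\perp\bar x^{(j)},\qquad
\Delta_j=\frac{t_j}{\sigma_j}h_j-\theta_j .
\]
Define $Q_0=\hat f_0$ and
\begin{equation}\label{eq:Q}
Q_j=\begin{cases}Q_{j-1}\,\hat f_j/\hat f_{j-1}&\text{at a right step},\\
Q_{j-1}\exp(\ip{b_j}{\theta_j}-\|\theta_j\|^2/2)&\text{at a left step}.\end{cases}
\end{equation}
From the first step with $\hat\sigma_j^2\le0$ onwards, set $Q_j=0$.

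Suppose that $\hat c_j\in\R$ and $\theta_j\in V_j^\perp$ are replaced by \emph{any} measurable
functions of $\tau_{j-1}$. Then the recursion \eqref{eq:Q} still satisfies
\begin{equation}\label{eq:mass}
\int Q_j\,d\mu_j\le1 .
\end{equation}
Indeed, $Q_0$ is a probability density, and each factor in \eqref{eq:Q} has mean one when $b_j$
is standard Gaussian. At a right step this holds because $\hat r_j=\hat r_{j-1}-\hat c_jb_j$ and
$\hat\sigma_{j-1}^2=\hat\sigma_j^2+\hat c_j^2$.

\begin{lemma}\label{lem:good}
There is an event $\mathcal G$, determined by $(\omega,\xi,\tau_N)$ and of probability at least
$1-e^{-T/20}$, on which $\det(B_NB_N^t)\ge1$ and $f_N\le p^{T/200}Q_N$.
\end{lemma}
\begin{IEEEproof}
Sums and products in this proof run over the left steps $j\le N$. Let $\mathcal G$ be the
intersection of the following four events.

(i) $\|GP_{V_N}\|\le3\sqrt p$. This fails with probability at most $e^{-p/2}$ \cite{DS}.

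(ii) The vectors $\zeta_j=r_j/\sigma_j$ satisfy $\|\zeta_j\|\le4\sqrt n$ for all $j\le N$. A left
step does not increase $\|\zeta_j\|$. At a right step put $s=1-\beta^2$. By \eqref{eq:right}, the
conditional mean of $e^{\|\zeta_j\|^2/4}$ is at most
\[
(1-s/2)^{-n/2}\exp\Big(\frac{(1-s)\|\zeta_{j-1}\|^2}{4(1-s/2)}\Big)
\le\exp\Big(\frac{\|\zeta_{j-1}\|^2}4+s\Big(\frac n2-\frac{\|\zeta_{j-1}\|^2}8\Big)\Big)
\le e^{\|\zeta_{j-1}\|^2/4}+e^n .
\]
For the last inequality, treat $\|\zeta_{j-1}\|^2\ge4n$ and $\|\zeta_{j-1}\|^2<4n$ separately.
Since $\E e^{\|\zeta_0\|^2/4}=2^{n/2}$, we get $\E e^{\|\zeta_{\min(j,N)}\|^2/4}\le(j+1)e^n$. So
(ii) fails with probability at most $p^2e^{-3n}$.

(iii) $\det(B_NB_N^t)\ge1$. Before a left step $j\le N$, more than $T/2$ columns in $A^\dag$ are
unread. Let $Y$ be the space of vectors supported on these indices and orthogonal to $V_j$, to
$x$, and to the earlier vectors $G^tu_i$. There were at most $k-1$ earlier passes, so
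$\dim Y\ge T/2-k\ge T/4$. By \eqref{eq:left}, $P_YG^tu_j$ is conditionally standard Gaussian on
$Y$. Its norm is a lower bound for the distance from the new row of $B_j$ to the span of the old
rows, and it is below $1$ with probability at most $2\cdot2^{-T/8}$. So (iii) fails with
probability at most $2k\,2^{-T/8}$.

(iv) $\sum\ip{g_j}{\Delta_j}\le T+\frac12\sum\|\Delta_j\|^2$. The vector $\Delta_j$ is determined
by $(x,\tau_{j-1})$. Hence $\exp\sum(\ip{g_j}{\Delta_j}-\|\Delta_j\|^2/2)$ has mean at most one,
and (iv) fails with probability at most $e^{-T}$.

The four failure probabilities sum to at most $e^{-T/20}$. Now assume $\mathcal G$. From
\eqref{eq:close}, (i) and (ii) we get $\|\hat r_j/\hat\sigma_j-\zeta_j\|\le p^{-2}$ for $j\le N$.
It follows that
\[
f_N\le e^2\hat f_N,\qquad |\hat t_j-t_j|\le p^{-2},\qquad |\hat t_j^2-t_j^2|\le1 .
\]
Write
\[
\Delta_j=\Big(\frac{t_j}{\sigma_j}-\frac{\hat t_j}{\hat\sigma_j}\Big)h_j
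+\frac{\hat t_j}{\hat\sigma_j}P_{V_j}^\perp(x-\bar x^{(j)}).
\]
By \eqref{eq:tail} and $|t_j|\le4\sqrt n$, we have $\|\Delta_j\|\le14\gamma\sqrt n+1$. Therefore
\[
\sum\|\Delta_j\|^2\le k(400n\gamma^2+2)=0.004\,T\log p+2k .
\]
At a left step $\hat f_{j-1}=\varphi_{\hat\sigma_j}(\hat\sigma_j\hat t_j)\hat f_j$. By
\eqref{eq:left} and $g_j\perp h_j$,
\[
\ip{b_j}{\theta_j}-\|\theta_j\|^2/2=t_j^2/2-\ip{g_j}{\Delta_j}-\|\Delta_j\|^2/2 .
\]
Substitute these identities into \eqref{eq:Q}, and use $\hat\sigma_j^2\le T$ and (iv). This gives
\[
Q_N=\hat f_N\prod\varphi_{\hat\sigma_j}(0)
\exp\Big(\frac{t_j^2-\hat t_j^2}2-\ip{g_j}{\Delta_j}-\frac{\|\Delta_j\|^2}2\Big)
\ge\hat f_N\,p^{-k}\exp\Big(-T-\sum\|\Delta_j\|^2\Big).
\]
Thus $f_N\le e^{2+T+2k}p^{k+0.004T}Q_N\le p^{T/200}Q_N$.
\end{IEEEproof}

\subsection*{Step 6. Counting}
Fix $j$. Let $\mathcal E_j$ be the event that $\mathcal G$ holds, $N=j$, and step $j+1$ exists. On
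this event $|A^\dag\cap L_{j+1}|\ge T/2$. Let $\mathcal T_\omega$ be the set of transcripts
$\tau_j$ for which the vectors $\xi$ with $(\omega,\xi,\tau_j)\in\mathcal E_j$ have positive
$\nu_j$-measure. Write $Q_j^\omega$ for $Q_j$, which does not depend on $\xi$. Lemmas
\ref{lem:law} and \ref{lem:good} give
\begin{equation}\label{eq:Ej}
\Prob(\mathcal E_j\mid\omega)\le2\varepsilon^{-k}p^{T/200}\int_{\mathcal T_\omega}Q_j^\omega\,d\mu_j .
\end{equation}

Let $\tau_j\in\mathcal T_\omega$. Order $L_{j+1}$ by the step of entry and then by index, so that
each earlier list is an initial segment. By \eqref{eq:early}, there is a set $I$ of
$\lceil T/4\rceil$ labels that are not early and whose positions lie in $L_{j+1}$. Assign to
$(\omega,\tau_j)$ a \emph{code} $\Gamma$ consisting of
\begin{itemize}
\item the values $\hat c_i$ at the key steps, padded with zeros to length $3k$;
\item the set $I$ and, for each $i\in I$, the rank of $\omega_i$ in $L_{j+1}$;
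\item the positions $\omega_i$ for $i\notin I$.
\end{itemize}
A key value has at most $\varepsilon^{-3}$ possibilities and a rank has at most $p^{0.9}$. All
codes therefore lie in a fixed set of size at most $\varepsilon^{-9k}2^Tp^{T-T/40}$. The code and
$\tau_j$ together determine $\omega$, because $\tau_j$ determines $L_{j+1}$.

For any code $\Gamma$ in this set and any transcript, call a label \emph{resolved} at step $l$ if
it is outside $I$ or its rank is at most $|L_l|$. The code assigns to each resolved label a
position that depends only on $\tau_{l-1}$. Define $Q_j^\Gamma$ by \eqref{eq:Q}, taking the key
values from $\Gamma$ and using only the resolved labels in \eqref{eq:chat} and in
$\bar x^{(l)}$. Then $\hat c_l$ and $\theta_l$ are functions of $\tau_{l-1}$, so \eqref{eq:mass}
applies to $Q_j^\Gamma$.

Suppose that $\Gamma$ is the code of $(\omega,\tau_j)$. Every label with position in $L_l$ is
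resolved at step $l$. So is every label that occurs in $\bar x^{(l)}$, since it is either early,
and then outside $I$, or has its position in $L_l$. Hence
$Q_j^\Gamma(\tau_j)=Q_j^\omega(\tau_j)$. For a fixed transcript, different $\omega$ have
different codes. Consequently
\[
\sum_\omega\int_{\mathcal T_\omega}Q_j^\omega\,d\mu_j\le\sum_\Gamma\int Q_j^\Gamma\,d\mu_j
\le\varepsilon^{-9k}2^Tp^{T-T/40}.
\]
There are at least $(p/2)^T$ equally likely lists $\omega$ and at most $p$ values of $j$. By
\eqref{eq:Ej} and \eqref{eq:eps},
\[
\sum_j\Prob(\mathcal E_j)\le2p\,4^T\varepsilon^{-10k}p^{-T/50}\le p^{-T/100}.
\]
If the algorithm succeeds, then either $\mathcal G$ fails or some $\mathcal E_j$ occurs. Its
success probability is thus at most $e^{-T/20}+p^{-T/100}\le e^{-cT}$. \hfill\IEEEQED

\section{Proof of Theorem \ref{thm:det}}\label{app:det}
We build the matrix while the algorithm runs, in the manner of the resisting oracles of
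\cite{NY}. We may assume that it makes exactly $T-1$ passes and outputs at most $T$ indices. Let
$\gamma=1/(8\sqrt T+2)$. A \emph{fresh} vector is a unit vector orthogonal to all earlier fresh
vectors and to all queries made so far. Start with a fresh vector $q_1$, set $y=q_1$, and leave
all columns unassigned.

When an unassigned column is read, assign a fresh vector to it. When the $l$-th pass is requested
with the vector $u_l$, take a fresh vector $q_{l+1}$ and an unassigned index $i_l$, and set
\[
\Psi_{i_l}=(q_l-\gamma q_{l+1})/\sqrt{1+\gamma^2}.
\]
Answer $\Psi_i^tu_l$ for the assigned columns and $0$ for the others.

At the end, choose an unassigned index $i_T$ outside the output and set $\Psi_{i_T}=q_T$. The
fresh vectors and the queries span at most $M+2T$ dimensions. By Assumption 2 and $n\ge p^{0.9}$,
their orthogonal complement has dimension at least $CT^2\log p$. Take the remaining columns from a
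matrix in this complement that has unit columns and satisfies Assumption 1. A scaled random sign
matrix has these properties with positive probability \cite{BDDW}.

Every column is orthogonal to the queries answered before it was assigned, so all answers are
consistent with $\Psi$. The Gram matrix is block diagonal. The columns assigned during reads give
an identity block, and the columns added last satisfy Assumption 1. The block of $i_1,\dots,i_T$
is tridiagonal, with unit diagonal and off-diagonal entries of modulus at most $\gamma$. It is
within $2\gamma=1/(4\sqrt T+1)$ of the identity in norm. Hence $\Psi$ satisfies Assumption 1.
Finally,
\[
y=q_1=\sum_{l=1}^{T-1}\gamma^{l-1}\sqrt{1+\gamma^2}\,\Psi_{i_l}+\gamma^{T-1}\Psi_{i_T}.
\]
So $y$ is the measurement of a $T$-sparse signal whose support contains $i_T$, and the algorithm
did not output $i_T$. \hfill\IEEEQED

\end{document}
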